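# Learning weak-force control from the melting of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning has been found to lose its efficiency when the work $Fd$ of the control force is small compared with $k_BT$. We ask how much of this loss is unavoidable. We consider finite Markov Decision Processes that obey detailed balance at zero force, with the force switched off in the target state, and whose optimal improvement is of first order in $Fd/k_BT$. We show that an agent that knows how the force couples to each move can learn without ever applying it, by watching the target melt. Its weak-force efficiency comes arbitrarily close to one after a number of episodes that does not grow as the force vanishes. This applies to every target shape of a cluster of three or more particles with midway saddle points. When the couplings are only partly known, we determine the best weak-force efficiency that can be guaranteed with far fewer than $(k_BT/Fd)^2$ forced moves, and show that watching is enough to reach it. For uncertain saddle positions, it vanishes beyond a sharp threshold given by a cut formula. For a straight trimer aligned with the field, it jumps from $1/2$ to $0$.

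---

Reinforcement Learning (RL) builds a control policy from the observed consequences of actions [1]. It has been used to steer microswimmers [2] and to shape colloidal clusters [3], and it is a natural candidate for the control of still smaller objects. At these scales, however, the consequences of an action are hidden in thermal noise. The relevant small parameter is $\epsilon=Fd/k_BT$, where $F$ is the control force and $d$ the length of an elementary move.

Boccardo and Pierre-Louis [4] studied this regime for fluctuating clusters, whose optimal control they had solved by Dynamic Programming [5,6]. They found that Monte Carlo Learning and Q-Learning recover only a fraction of order $\epsilon$ of the optimal reduction in the time to reach a target. They attributed this drop to intrinsic physical constraints, and expected it to affect other algorithms based on action values. Their remedy, training at a lower temperature, gave efficiencies up to $0.4$. In other settings, time reversal has been used to build feedback laws for diffusions with known dynamics, without a claim of optimality [7], and no-learning thresholds have been obtained for a scalar diffusion with an unknown control gain [8]. These works do not tell us which part of the thermal loss is unavoidable.

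Here we ask what an agent must know about the force in order to escape the drop. We first give a learning rule that uses no force and no reward, and whose statistical error does not involve $\epsilon$. We then find the best weak-force efficiency for a given prior knowledge of the force. The answer turns out to depend on the positions of the saddle points, which were placed midway for simplicity in Ref. [4]. The proofs are given in the Supplemental Material (SM) below.

***Hopping model.*** We consider a connected graph with $S\ge2$ states and $H$ directed hops. A hop $e$ leads from a state $e^-$ to a different state $e^+$, and has a reverse hop $\bar e$. A policy assigns an action $a(s)\in\{-1,0,1\}$ to each state, and the hopping rates are

$$\gamma_e\exp[\epsilon\,a(e^-)u_e],\qquad |u_e|\le1. \tag{1}$$

The coupling $u_e$ is the displacement along the field from the initial position to the saddle point, in units of $d$. The zero-force rates obey detailed balance with respect to a distribution $P$, so that $c_e=P(e^-)\gamma_e=c_{\bar e}$.

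We set $a(\bar s)=0$ in the target state $\bar s$. This convention does not affect first passage times from the other states. The return time $\tau^{\rm r}_a$ is the mean duration of an excursion away from $\bar s$. As in Ref. [4], the efficiency of a policy is

$$\eta(a)=\frac{\tau_0^{\rm r}-\tau_a^{\rm r}}{\tau_0^{\rm r}-\tau_*^{\rm r}}, \tag{2}$$

where $\tau_0^{\rm r}$ is the zero-force return time and $\tau_*^{\rm r}=\min_a\tau_a^{\rm r}$.

Our error bounds involve $R=\min(S,M)$, where

$$M=1+\Lambda\int_0^\infty\max_s\|p_t(\cdot|s)-P\|_1\,dt$$

measures the relaxation time in hops. Here $p_t$ is the zero-force transition probability and $\Lambda$ is the largest zero-force escape rate. Throughout, $c$ and $C$ denote positive numerical constants that do not depend on the system.

***Melting current.*** Let $\mu$ be the distribution $P$ conditioned on $s\ne\bar s$. View the graph as an electrical network with conductances $c_e$. The melting current $j$ is the unit current injected at the target and collected according to $\mu$:

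$$j_e=c_e[h(e^-)-h(e^+)],\qquad \sum_{e^-=s}j_e=\delta_{s\bar s}-\mu(s). \tag{3}$$

These equations determine $j$, and fix the potential $h$ up to a constant. For $s\neq\bar s$ we define

$$b_u(s)=-\sum_{e^-=s}u_ej_e. \tag{4}$$

We write $a\cdot b_u=\sum_{s\ne\bar s}a(s)b_u(s)$ and $G_*(u)=\|b_u\|_1$.

A policy reduces the return time by the fraction $\epsilon\,a\cdot b_u$ to first order, so the optimal fraction is $\epsilon G_*$. More precisely, we show in SM Sec. I that if $0<R^2\epsilon\le cG_*(u)$, every policy satisfies

$$\left|\eta(a)-\frac{a\cdot b_u}{G_*(u)}\right|\le\frac{CR^2\epsilon}{G_*(u)}. \tag{5}$$

First-order expansions of the return time were given in Refs. [4,5]. Writing the response in terms of a zero-force relaxation is a version of McLennan's formula [9]. What matters for learning is that $j$ can be measured without applying the force.

***Learning without force.*** In a melting episode, the system starts in the target and evolves freely for a time $t>0$. The target may be prepared externally, or one may wait for it to appear. We discard episodes that end in the target, and erase the loops of the others in the order in which they form.

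We set $\hat I_e=1$ if the erased path contains $e$, $\hat I_e=-1$ if it contains $\bar e$, and $\hat I_e=0$ otherwise. Let $\hat j$ be the average of $\hat I$ over $n$ independent retained episodes. Substituting $\hat j$ in Eq. (4) gives an estimate $\hat b_u$.

The rule is especially simple for midway saddle points, $u_e=u^0_e=x_e/2$, where $x_e$ is the displacement of the hop along the field. A path that crosses $s$ then contributes $-(x_{\rm in}+x_{\rm out})/2$ to $n\hat b_u(s)$, with $x_{\rm out}=0$ if it ends in $s$. The agent therefore pushes against the direction in which it saw the system cross $s$ while melting.

Let $\ell\le S$ be the root mean square number of hops of an erased path. Let $\mu_t$ be the distribution of its last state, and put $\delta_t=\|\mu_t-\mu\|_1$.

**Theorem 1.** *Suppose that $u$ is known and that $0<R^2\epsilon\le cG_*(u)$. The policy $\hat a=\operatorname{sign}\hat b_u$ satisfies*

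$$\mathbb E\,\eta(\hat a)\ge1-\frac{C}{G_*(u)}\left(\sqrt{\frac{S\ell}{n}}+R\delta_t+R^2\epsilon\right). \tag{6}$$

*If the agent instead maximizes $a\cdot\hat b_u$ over $Q$ prescribed policies, the same bound holds with $1$ replaced by the best efficiency among them, and $\sqrt{S\ell}$ replaced by $\ell\sqrt{\ln 2Q}$.*

The bound improves as the force decreases. The bias $\delta_t$ does not depend on $\epsilon$ and decays exponentially with $t$.

Erasing loops removes the noise caused by repeated winding around cycles. As a result, the required number of retained episodes is bounded in terms of $S$, $G_*$ and the accuracy alone, whatever the barriers.

The second part of the theorem is suited to large systems. When $P(\bar s)\le1/2$, the expected number of observed hops needed is polynomial in $M$, $\ln Q$, $1/G_*$ and the inverse accuracy. It involves neither the number of states nor the return time.

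***Best efficiency with partial knowledge.*** Suppose now that the agent only knows that $u$ belongs to a compact set $\mathcal U$. It may try to learn more by applying the force.

We allow any algorithm of the following form. At each step it may reset the state, it chooses an action, and it observes the residence time and the next hop. After finitely many steps it returns a policy, possibly at random. A step is called forced if its action is not zero.

Assume that $g=\min_{u\in\mathcal U}G_*(u)>0$, and define

$$\eta_\infty(\mathcal U)=\max_{\|\bar a\|_\infty\le1}\ \min_{u\in\mathcal U}\ \frac{\bar a\cdot b_u}{G_*(u)}. \tag{7}$$

The real vector $\bar a$ represents the mean of a random policy. By the minimax theorem, $\eta_\infty$ is the $\ell^1$ distance from the origin to the convex hull of the vectors $b_u/G_*(u)$.

**Theorem 2.** *Let $0<R^2\epsilon\le cg$. Any algorithm that makes at most $K$ forced steps, even one that is given the zero-force rates, satisfies*

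$$\inf_{u\in\mathcal U}\mathbb E_u\eta\le\eta_\infty(\mathcal U)+\epsilon\sqrt{2K}+\frac{CR^2\epsilon}{g}. \tag{8}$$

*Conversely, an agent that knows only the graph and $\mathcal U$, and makes no forced step, can use $n$ melting episodes to achieve*

$$\inf_{u\in\mathcal U}\mathbb E_u\eta\ge\eta_\infty(\mathcal U)-\frac Cg\left(\sqrt{\frac{H\ell}{n}}+R\delta_t+R^2\epsilon\right). \tag{9}$$

Hence, for a fixed system, the best guaranteed efficiency tends to $\eta_\infty$ when $\epsilon\to0$, $K\epsilon^2\to0$ and $n,t\to\infty$. In this regime, acting gives no advantage over watching.

The drop of Ref. [4] is already present for $\mathcal U=\{u,-u\}$, for which $\eta_\infty=0$. Not knowing which way the force pushes is enough to cause it. In particular, any algorithm that treats the labels $a=\pm1$ symmetrically obeys

$$|\mathbb E\,\eta|\le\epsilon\sqrt{2K}+CR^2\epsilon/G_*(u). \tag{10}$$

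This includes Deep Q-Learning with symmetric initialization and random tie breaking. For such algorithms at a fixed budget, Eq. (10) proves the extension expected in Ref. [4].

***Threshold in the saddle positions.*** A physical agent would know the direction of the force and see the displacements $x_e=-x_{\bar e}\in[-1,1]$. Local detailed balance then fixes $u_e-u_{\bar e}=x_e$, but it does not locate the saddle point. We assume that each saddle point lies somewhere in the central fraction $\rho\in[0,1]$ of its hop:

$$\mathcal U_\rho=\{u:\ u_e=\theta_ex_e,\ \ \theta_e+\theta_{\bar e}=1,\ \ |\theta_e-\tfrac12|\le\tfrac\rho2\}.$$

The saddle position is a kinetic, or frenetic, parameter [10]. Under feedback it enters the first-order response wherever the action changes across a hop.

For a set $A$ of non-target states, define

$$b(A)=\sum_{s\in A}b_{u^0}(s),\qquad \kappa(A)=\frac12\sum_{e^-\in A,\ e^+\notin A}|x_ej_e|,$$

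and let

$$\rho_c=\max_A\frac{|b(A)|}{\kappa(A)}\in[0,\infty], \tag{11}$$

with the convention $0/0=0$.

**Theorem 3.** *Suppose that $G_*(u^0)>0$. Then $\rho_c>0$ and*

$$\min_{u\in\mathcal U_\rho}G_*(u)=\max_A[b(A)-\rho\kappa(A)]+\max_A[-b(A)-\rho\kappa(A)]. \tag{12}$$

*If $\rho<\rho_c$, this minimum is positive and $\eta_\infty(\mathcal U_\rho)>0$. If $\rho>\rho_c$, there is a coupling $u^-\in\mathcal U_\rho$ such that*

$$b_{u^-}=-(\rho/\rho_c-1)\,b_{u^0}. \tag{13}$$

Each maximum in Eq. (12) is a minimum-cut problem, equivalent to finding the ground state of an Ising ferromagnet in an inhomogeneous field [11].

Below the threshold, watching yields an efficiency that stays positive as $\epsilon\to0$. Above it, the midway system has a thermodynamically consistent twin with the same zero-force dynamics, in which the first-order effect of every action is reversed. By Theorem 2 applied to $\{u^0,u^-\}$, every algorithm then has an expected efficiency at most $O(\epsilon\sqrt K+\epsilon)$ on one of the two systems. In this case the drop is unavoidable.

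***Clusters.*** We now turn to the model of Refs. [4–6]. States are connected shapes of $N$ particles on the square lattice, up to translation. A particle hops to an empty nearest or next-nearest site, provided that the resulting shape is connected. These moves connect all shapes [12].

The zero-force rate is $\gamma_e=\nu\exp(-z_eJ/k_BT)$, where $z_e$ is the initial number of bonds of the particle and $J$ the bond energy. We allow the reverse of every hop. In particular, we do not freeze particles with four neighbors, as was done in the simulations of Ref. [5].

Our theorems require $G_*>0$. This is not automatic, and it fails for dimers. We prove it for all larger clusters with an exactly solvable policy.

Let $X$ be the sum of the coordinates of the particles along the field, in units of $d$. Translations change $X$ by multiples of $N$. Hence the representative $k(s)\in(-N/2,N/2]$ of $X(s)-X(\bar s)$ modulo $N$ depends only on the shape. We define a policy $a_{\rm cm}$ and a function $\Phi$ as follows.

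| | $k=0$ | $0<\lvert k\rvert<N/2$ | $k=N/2$ |
|---|---|---|---|
| $a_{\rm cm}$ | $0$ | $-\operatorname{sign}k$ | $0$ |
| $\Phi$ | $0$ | $\lvert k\rvert-1/2$ | $N/2-1$ |

This policy pushes the center of mass towards that of the nearest lattice translate of the target.

**Theorem 4.** *For $N\ge3$ and midway saddle points, every target satisfies, at all temperatures and forces,*

$$\frac{\tau^{\rm r}_{a_{\rm cm}}}{\tau_0^{\rm r}}=\sum_s\mu(s)e^{-\epsilon\Phi(s)},\qquad G_*(u^0)\ge\sum_s\mu(s)\Phi(s)>0. \tag{14}$$

*For the straight trimer aligned with the field, $\rho_c=2/3$ at all temperatures, and*

$$\eta_\infty(\mathcal U_\rho)=\frac{4-5\rho}{4-4\rho}\qquad(0\le\rho<2/3). \tag{15}$$

Consider the limit $T\to\infty$ at fixed $N\ge3$, $F$ and $J$, in which the efficiency vanished in Ref. [4]. The zero-force rates converge to $\nu$, so $M$ stays bounded and the lower bound on $G_*$ stays away from zero. By Theorem 1, a fixed number of melting episodes of fixed duration then gives any prescribed expected efficiency below one, at all sufficiently high temperatures.

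By Theorem 3, each target also tolerates a nonzero uncertainty in the saddle positions. For the trimer, the guaranteed efficiency decreases from $1$ to $1/2$ as $\rho$ approaches $2/3$, and vanishes beyond that value.

***Discussion.*** In reversible systems, the weak-force learning problem separates into two parts. The melting current can be learned at a cost that does not depend on the force. Uncertainty in the couplings cannot be reduced appreciably with $K\ll\epsilon^{-2}$ forced steps. Equation (7) states exactly how much efficiency this remaining uncertainty costs.

This separation suggests another form of transfer learning. The couplings in Eq. (1) are geometric, so they could be measured at a low temperature and combined with melting episodes recorded at the working temperature. Theorem 4 also provides one policy that improves the return time at every temperature without any learning, when the saddle points are midway.

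Our analysis assumes detailed balance and the observation of every hop. It does not treat the crossover $K\epsilon^2\sim1$, and we have not bounded the relaxation parameter $M$ for large clusters. The effect of a finite observation rate, raised in Ref. [4], remains open.

---

# Supplemental Material

For a distribution $q$ on the states, $j^q$ denotes the solution of Eq. (3) with $\mu$ replaced by $q$, and $b_u^q$ the corresponding vector in Eq. (4). We write $q(\varphi)=\sum_sq(s)\varphi(s)$. We will use the elementary inequality

$$\left\|\frac{y}{\|y\|_1}-\frac{y'}{\|y'\|_1}\right\|_1\le\frac{2\|y-y'\|_1}{\|y'\|_1},\qquad y'\neq0, \tag{S1}$$

which remains valid for $y=0$ if $y/\|y\|_1$ is read as $0$.

## I. Expansion of the return time

***First order.*** Fix a policy $a$. Let $P_a$ be its stationary distribution and $\psi=P_a/P$. The escape rate $\lambda$ from the target does not depend on the policy, because $a(\bar s)=0$. By the renewal theorem, $P_a(\bar s)=1/(1+\lambda\tau_a^{\rm r})$. Therefore

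$$f(\epsilon):=\frac{\tau_a^{\rm r}}{\tau_0^{\rm r}}=\frac{\mu(\psi)}{\psi(\bar s)}. \tag{S2}$$

Let $L\varphi(s)=\sum_{e^-=s}\gamma_e[\varphi(e^+)-\varphi(s)]$ and $w_e=\exp[\epsilon a(e^-)u_e]$. By detailed balance, the stationarity condition reads $L\psi+V\psi=0$, where

$$V\varphi(s)=\sum_{e^-=s}\gamma_e\big[(w_{\bar e}-1)\varphi(e^+)-(w_e-1)\varphi(s)\big].$$

The derivative $\psi_1=\partial_\epsilon\psi|_{\epsilon=0}$ thus obeys

$$-L\psi_1(s)=v(s):=\sum_{e^-=s}\gamma_e\big[a(e^+)u_{\bar e}-a(s)u_e\big].$$

The potential $h$ of $j^q$ satisfies $-P(s)Lh(s)=\delta_{s\bar s}-q(s)$. Since $L$ is self-adjoint with respect to $P$,

$$\psi_1(\bar s)-q(\psi_1)=\sum_sP(s)h(s)v(s)=\sum_ec_e\,a(e^-)u_e\,[h(e^+)-h(e^-)]=a\cdot b_u^q. \tag{S3}$$

Taking $q=\mu$ and using Eq. (S2) gives $f'(0)=-a\cdot b_u$.

***Remainder in terms of $S$.*** The Markov chain tree theorem [13] states that $P_a(s)\propto Z_s$, where $Z_s$ is the sum, over spanning trees directed towards $s$, of the products of their rates. Its use for response bounds follows Ref. [14].

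Each $Z_s$, and any sum of them, is a positive combination of exponentials $e^{\epsilon m}$ with $|m|\le S$. The logarithm of such a combination has its first derivative in $[-S,S]$ and its second derivative in $[0,S^2]$. Since $f\propto\sum_{s\ne\bar s}Z_s/Z_{\bar s}$, we obtain

$$|\psi_1(s)-\psi_1(\bar s)|\le2S,\qquad |f''(\epsilon)|\le5S^2e^{2S\epsilon}.$$

***Remainder in terms of $M$.*** In this paragraph all norms are supremum norms or the associated operator norms. Let $\Pi\varphi=P(\varphi)$ and $D=\int_0^\infty(e^{tL}-\Pi)\,dt$. Then $\|D\|\le M/\Lambda$ and $DL=\Pi-1$. Since $P(\psi)=1$,

$$\psi-1=DV\psi,\qquad\psi_1=Dv.$$

For $\epsilon\le1$ we have

$$\|v\|\le2\Lambda,\qquad\|V\|\le4\Lambda\epsilon,\qquad\|V1-\epsilon v\|\le2\Lambda\epsilon^2.$$

Hence $\|\psi_1\|\le2M$. If $M\epsilon\le1/16$, we also obtain $\|\psi-1\|\le6M\epsilon$ and

$$\|\psi-1-\epsilon\psi_1\|\le\|DV(\psi-1)\|+\|D(V1-\epsilon v)\|\le26M^2\epsilon^2.$$

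Equation (S2) then gives $f=1-\epsilon\,a\cdot b_u+O(M^2\epsilon^2)$, with a numerical constant.

***Consequences.*** The two estimates show that there is a numerical constant $C_0$ such that, for every policy,

$$|1-f-\epsilon\,a\cdot b_u|\le C_0R^2\epsilon^2\qquad\text{if }R\epsilon\le1/16. \tag{S4}$$

They also give $|\psi_1(s)-\psi_1(\bar s)|\le4R$. Using Eq. (S3) and maximizing over $a$, we find

$$G_*(u)\le4R,\qquad\|b_u^q-b_u\|_1\le4R\|q-\mu\|_1. \tag{S5}$$

Take $c=\min(1/64,\,1/(2C_0))$. The assumption $R^2\epsilon\le cG_*$ then implies $R\epsilon\le1/16$. By Eq. (S4),

$$\eta(a)=\frac{a\cdot b_u+r}{G_*+r_*},\qquad |r|,|r_*|\le C_0R^2\epsilon\le G_*/2.$$

Since $|a\cdot b_u|\le G_*$, Eq. (5) follows with the constant $4C_0$.

## II. Loop erasure and proof of Theorem 1

***Mean of the erased path.*** We show that

$$\mathbb E\hat I=j^{\mu_t}. \tag{S6}$$

This is a fixed-time version of the classical representation of electrical currents by loop-erased walks [15].

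First consider all episodes, including those that will be discarded, and write $p_r=p_r(\cdot|\bar s)$. The expected number of hops $e$, minus that of hops $\bar e$, is

$$\int_0^t[p_r(e^-)\gamma_e-p_r(e^+)\gamma_{\bar e}]\,dr=c_e[h(e^-)-h(e^+)],\qquad h=\int_0^t\frac{p_r}{P}\,dr.$$

The net outflow of this current from $s$ is $\delta_{s\bar s}-p_t(s)=[1-p_t(\bar s)][\delta_{s\bar s}-\mu_t(s)]$. The current therefore equals $[1-p_t(\bar s)]\,j^{\mu_t}$.

Next, let $s_0=\bar s,s_1,\dots,s_m$ be the states of the erased path and $e_1,\dots,e_m$ its hops. The full sequence of hops decomposes uniquely as

$$l_0\,e_1\,l_1\cdots e_m\,l_m,$$

where $l_i$ is a possibly empty closed walk based at $s_i$ that avoids $s_0,\dots,s_{i-1}$. Reversing every $l_i$ is an involution that preserves the erased path.

This involution also preserves probabilities. Indeed, the probability of a given sequence of hops during $[0,t]$ is the product of its rates times a symmetric function of the escape rates of the visited states. Reversal preserves the product by detailed balance, and it preserves the number of visits to each state.

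The net crossings made by the closed walks change sign under the involution, so their mean is zero. Finally, discarded episodes have an empty erased path. Dividing by the probability $1-p_t(\bar s)$ of retention gives Eq. (S6).

***Duration of the episodes.*** The operator norm $\Delta(t)=\|e^{tL}-\Pi\|$ is nonincreasing and submultiplicative in $t$. By the definition of $M$, $\Lambda t\,\Delta(t)\le M$, so $\Delta(2M/\Lambda)\le1/2$. With Eq. (S1) and $t\ge2M/\Lambda$, this gives

$$\delta_t\le\frac{2}{1-P(\bar s)}\,2^{-\lfloor\Lambda t/2M\rfloor}.$$

The number of hops in an episode is dominated by a Poisson variable of mean $\Lambda t$. In particular, $\ell^2\le[\Lambda t+(\Lambda t)^2]/[1-p_t(\bar s)]$. These two bounds justify the remarks after Theorem 1.

***Statistical error.*** One retained episode contributes

$$\hat Y(s)=-\sum_{e^-=s}u_e\hat I_e$$

to $n\hat b_u(s)$. By Eq. (S6), its mean is $b_u^{\mu_t}(s)$. If the erased path has $m$ hops, then $\hat Y$ vanishes outside $m$ non-target states and $|\hat Y|\le2$. Hence $\sum_s\mathbb E\hat Y(s)^2\le4\ell$. The Cauchy–Schwarz inequality and Eq. (S5) give

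$$\mathbb E\|\hat b_u-b_u\|_1\le2\sqrt{S\ell/n}+4R\delta_t.$$

Since $\hat a$ maximizes $a\cdot\hat b_u$, we have $\hat a\cdot b_u\ge G_*-2\|\hat b_u-b_u\|_1$. Together with Eq. (5), this proves Eq. (6).

For $Q$ prescribed policies, we use a standard consequence of symmetrization and Massart's finite-class inequality [16]. For $Q$ functions bounded in absolute value by a function $W$, the expected largest deviation of their $n$-sample averages from their means is at most $2\sqrt{2\ln(2Q)\,\mathbb EW^2/n}$. Here $|a\cdot\hat Y|\le2m$, so

$$\mathbb E\max_a|a\cdot(\hat b_u-b_u)|\le4\ell\sqrt{2\ln(2Q)/n}+4R\delta_t.$$

Maximizing the estimate loses at most twice this maximum in $a\cdot b_u$. Equation (5) completes the proof. ∎

## III. Proof of Theorem 2

Write $\beta_u=b_u/G_*(u)$. By Eq. (5), replacing $\eta(a)$ with $a\cdot\beta_u$ costs at most $CR^2\epsilon/g$.

***Upper bound.*** We use the change-of-measure argument familiar from bandit problems [17]. Compare the system with coupling $u$ to a reference system with coupling $0$, on which the force has no effect. Unforced steps have the same law in both.

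Consider a forced step with action $a$ in state $s$. Let $y_e=\epsilon au_e$, $\lambda'=\sum_{e^-=s}\gamma_ee^{y_e}$ and $\pi_e=\gamma_ee^{y_e}/\lambda'$. The joint density of the hop $e$ and the residence time $r$ is $\gamma_ee^{y_e}e^{-\lambda'r}$. Its relative entropy with respect to the reference system is

$$\sum_{e^-=s}\pi_e\,(e^{-y_e}-1+y_e)\le\epsilon^2,$$

because $|y_e|\le\epsilon\le1$.

By the chain rule, the relative entropy of the whole record is at most $K\epsilon^2$. By Pinsker's inequality, the two laws of the output $\hat a$ differ by at most $\epsilon\sqrt{K/2}$ in total variation.

Let $\bar a$ be the mean output in the reference system. It does not depend on $u$. Since $|\hat a\cdot\beta_u|\le1$,

$$|\mathbb E_u[\hat a\cdot\beta_u]-\bar a\cdot\beta_u|\le\epsilon\sqrt{2K}. \tag{S7}$$

As $\min_u\bar a\cdot\beta_u\le\eta_\infty$, this proves Eq. (8).

An algorithm treats the labels symmetrically if exchanging their physical effects only exchanges them in the law of its output. In the reference system the two labels have the same effect, so $\bar a=0$. Equation (S7) then gives Eq. (10).

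***Lower bound.*** Let $\Xi=\sup_{u\in\mathcal U}\|\hat b_u-b_u\|_1$. Since $|u_e|\le1$, Eq. (S5) gives

$$\Xi\le\sum_e|\hat j_e-j_e^{\mu_t}|+4R\delta_t.$$

We have $\sum_e\mathbb E\hat I_e^2\le2\ell$, and hence $\mathbb E\,\Xi\le\sqrt{2H\ell/n}+4R\delta_t$.

Put $\hat\beta_u=\hat b_u/\|\hat b_u\|_1$. By Eq. (S1), $\|\hat\beta_u-\beta_u\|_1\le2\Xi/g$ for all $u$. The agent chooses a vector $\tilde a$ with $\|\tilde a\|_\infty\le1$ that maximizes the continuous function $\inf_u\tilde a\cdot\hat\beta_u$. Then

$$\tilde a\cdot\beta_u\ge\eta_\infty-4\Xi/g\qquad\text{for all }u\in\mathcal U.$$

It returns a policy whose action in $s$ is $\operatorname{sign}\tilde a(s)$ with probability $|\tilde a(s)|$, and $0$ otherwise. This policy has conditional mean $\tilde a$, which proves Eq. (9). ∎

## IV. Proof of Theorem 3

A single state with $b_{u^0}(s)\neq0$ shows that $\rho_c>0$.

Let $a$ take values in $[-1,1]$, with $a(\bar s)=0$, and write $\theta_e=1/2+\xi_e$. Since $x_{\bar e}j_{\bar e}=x_ej_e$, the pair $\{e,\bar e\}$ contributes

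$$-x_ej_e\left[\frac{a(e^-)+a(e^+)}2+\xi_e\big(a(e^-)-a(e^+)\big)\right]$$

to $a\cdot b_u$. The offsets of different pairs are independent, with $|\xi_e|\le\rho/2$. Therefore

$$\Gamma(a):=\min_{u\in\mathcal U_\rho}a\cdot b_u=a\cdot b_{u^0}-\frac\rho2\sum_{\{e,\bar e\}}|x_ej_e|\,|a(e^-)-a(e^+)|.$$

For $0<r<1$, let $A_r^\pm=\{s:\pm a(s)>r\}$. Decomposing $a$ into these level sets gives

$$\Gamma(a)=\int_0^1\big[b(A_r^+)-\rho\kappa(A_r^+)-b(A_r^-)-\rho\kappa(A_r^-)\big]\,dr.$$

Thus $\Gamma(a)$ is at most the right-hand side of Eq. (12).

Conversely, let $A^+$ and $A^-$ attain the two maxima in Eq. (12), and take $a=\mathbf 1_{A^+}-\mathbf 1_{A^-}$. By the triangle inequality, $\Gamma(a)$ is at least that right-hand side. The function $a\cdot b_u$ is bilinear on compact convex sets, so the minimax theorem gives $\max_a\Gamma(a)=\min_uG_*(u)$. This proves Eq. (12).

Both maxima are nonnegative, since the empty set is allowed. Their sum is positive exactly when $\rho<\rho_c$. In that case a maximizer of $\Gamma$ shows that

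$$\eta_\infty(\mathcal U_\rho)\ge\frac{\min_uG_*(u)}{\max_uG_*(u)}>0.$$

If $\rho>\rho_c$, Eq. (12) at $\rho_c$ provides $u^\dagger\in\mathcal U_{\rho_c}$ with $b_{u^\dagger}=0$. The coupling

$$u^-=u^0+(\rho/\rho_c)(u^\dagger-u^0)$$

belongs to $\mathcal U_\rho$. Equation (13) follows because $b_u$ is linear in $u$. ∎

## V. Proof of Theorem 4

***Center-of-mass policy.*** At zero force, detailed balance holds with $P(s)\propto\exp[JB(s)/k_BT]$, where $B(s)$ is the number of bonds. A hop changes $k$ by $x_e\in\{-1,0,1\}$ modulo $N$. We claim that

$$\tfrac12x_e\,[a_{\rm cm}(e^-)+a_{\rm cm}(e^+)]=\Phi(e^-)-\Phi(e^+). \tag{S8}$$

For $x_e=0$ both sides vanish. By reversal and by the symmetry $k\to-k$, it suffices to check hops with $x_e=1$ that start from $0\le k<N/2$.

- From $k=0$, both sides equal $-1/2$.
- Between two values in $(0,N/2)$, both sides equal $-1$.
- For even $N$, from $N/2-1$ to $N/2$, both sides equal $-1/2$.
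- For odd $N$, from $(N-1)/2$ to $-(N-1)/2$, both sides vanish.

By Eq. (S8), the controlled rates obey detailed balance with respect to $Pe^{-\epsilon\Phi}$. Equation (S2), which holds at any force, then gives the first part of Eq. (14). Differentiating at $\epsilon=0$ gives $a_{\rm cm}\cdot b_{u^0}=\mu(\Phi)$, and hence $G_*(u^0)\ge\mu(\Phi)$.

Moving an end particle of the straight bar diagonally changes $X$ by one. Thus $k$ is not constant, and some non-target shape has $k\neq0$. For $N\ge3$ such a shape has $\Phi\ge1/2$, so $\mu(\Phi)>0$.

***Trimer.*** The states are the target bar, the perpendicular bar $s_\perp$, and four bent shapes $s_1,\dots,s_4$. All have two bonds, so $\mu=1/5$ on each non-target state.

Each $s_i$ is joined by one pair of hops to each bar. The hop $\bar s\to s_i$ has displacement $\sigma_i$, and the hop $s_i\to s_\perp$ has displacement $-\sigma_i$. We order the shapes so that $\sigma=(1,1,-1,-1)$.

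The two mirror symmetries fix the bars and act transitively on the bent shapes. The potential $h$ is therefore the same on all bent shapes, and hops between them carry no current. Equation (3) gives, at every temperature,

$$j_{\bar s\to s_i}=\frac14,\qquad j_{s_i\to s_\perp}=\frac1{20}.$$

Write $\theta=(1+\alpha_i)/2$ for the hop $s_i\to\bar s$ and $\theta=(1+\alpha_i')/2$ for the hop $s_i\to s_\perp$, with $|\alpha_i|,|\alpha_i'|\le\rho$. Then

$$b_u(s_i)=-\frac{\sigma_i}{40}(4+5\alpha_i-\alpha_i'),\qquad b_u(s_\perp)=-\frac1{40}\sum_i\sigma_i\alpha_i'.$$

For $\rho<2/3$, each factor $4+5\alpha_i-\alpha'_i$ is at least $4-6\rho>0$. For $\rho=2/3$, the choice $\alpha_i=-2/3$, $\alpha_i'=2/3$ gives $b_u=0$. By Theorem 3, $\rho_c=2/3$.

Now let $\rho<2/3$, and put

$$\Sigma=\sum_i(4+5\alpha_i-\alpha_i'),\qquad \Sigma'=\sum_i\sigma_i\alpha_i'.$$

The policy $a(s_i)=-\sigma_i$, $a(s_\perp)=0$ has $a\cdot\beta_u=\Sigma/(\Sigma+|\Sigma'|)$. By symmetry we may assume $\Sigma'\ge0$. Using $\alpha_i\ge-\rho$ and $|\alpha_i'|\le\rho$, we find

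$$\rho\Sigma-(4-5\rho)\Sigma'\ge4\rho(4-5\rho)-(4-4\rho)(\alpha_1'+\alpha_2')+(4-6\rho)(\alpha_3'+\alpha_4')\ge0.$$

Hence $a\cdot\beta_u\ge(4-5\rho)/(4-4\rho)$ for every $u\in\mathcal U_\rho$.

For the reverse inequality, take the two couplings with $\alpha_i=-\rho$ and $\alpha_i'=\pm\rho\sigma_i$. Both have $G_*=(16-16\rho)/40$. The average of their vectors $b_u$ vanishes at $s_\perp$ and has $\ell^1$ norm $(16-20\rho)/40$. No mean policy can therefore exceed $(4-5\rho)/(4-4\rho)$ on both. This proves Eq. (15). ∎
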